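# Even integers and the estimation of a general norm in Gaussian noise

Claude

*Autonomous unpublished manuscript*

*2020 Mathematics Subject Classification.* 62G05, 62C20; Secondary 46B09.
*Key words and phrases.* Non-smooth functionals, norm estimation, minimax risk, type and cotype, Hilbert space.

**Abstract.** A vector $\theta$ of a Banach space $B$ is observed in Gaussian noise with known law, and $\|\theta\|$ is to be estimated. Let $\rho(d)$ be the largest minimax risk over all noises with mean norm at most $1$ and weak variance at most $1/d$. It measures how much can be gained over the plug-in estimator. For $L_r$-norms, Lepski, Nemirovski and Spokoiny found a power gain when $r$ is an even integer and at most a logarithmic gain otherwise.

We show that even integers play this role for every norm. Suppose that $\int^\infty\rho(t)\sqrt{\log t}\,dt/t<\infty$. Then $B$ has type 2, and its best cotype is attained and is an even integer $r$. Moreover, on sums with independent symmetric scalar coefficients, $\|\cdot\|^r$ obeys the same moment comparison as in $L_r$, up to a constant. Up to renorming, the only rearrangement invariant spaces on $[0,1]$ satisfying the condition are the $L_r$ with $r$ even, and the only spaces of cotype less than 4 satisfying it are the Hilbert spaces. The integral test is sharp: there is a space of cotype 2 which fails type 2 and has $\rho(d)=O((\log d)^{-3/2})$.

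## 1. Introduction

The norm of a signal can always be estimated by the norm of an estimate of that signal. We ask for which norms one can do substantially better. For smooth functionals, bias correction gives a general answer, see Ibragimov, Nemirovski and Khasminskii (1986) and Koltchinskii and Zhilova (2021). A norm is never smooth at the origin, and need not be smooth elsewhere.

Lepski, Nemirovski and Spokoiny (1996) treated the $L_r$-norm of a Hölder function in white noise. They improved the plug-in rate by a power of the sample size for even $r$, and by a logarithmic factor for $r=1$. They also showed that only a logarithmic improvement is possible when $r$ is not even. Sharp logarithmic rates in related settings are due to Cai and Low (2011), Han, Jiao and Mukherjee (2020), and Collier, Comminges and Tsybakov (2020). General additive functionals are studied by Collier and Comminges (2019) and Polyanskiy and Wu (2019). Thépaut and Verzelen (2024) found the same parity effect for Schatten norms.

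In these works the functional is built from a sum or an integral of one scalar function, and the rate is read off from polynomial approximation of that function. Even integers then seem to be a feature of the formula $|t|^r$. A general norm has no such formula.

We prove that the even integer is forced by the statistical problem itself. Suppose that a norm can be estimated with a gain of $(\log d)^{a}$, $a>3/2$, over the plug-in error bound, uniformly over Gaussian noises of effective dimension $d$. Then there is an even $r$ such that $\|\cdot\|^r$ behaves on independent sums like a polynomial of degree $r$, in the sense of (2.4) below. No symmetry, lattice structure or differentiability is assumed. For symmetric norms of functions, sequences and matrices, and for all spaces of cotype less than 4, this necessary condition yields a complete classification up to renorming. For other spaces we do not claim a converse.

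The closest results of this shape are in Banach space theory. Kurzweil (1954) discovered the role of even $r$ in the smoothness of $L_r$. Deville (1989) proved that a space with a $C^\infty$ bump function and no copy of $c_0$ has exact even cotype. See also Gonzalo and Jaramillo (1995) for sequence spaces, and Meshkov (1978) for a characterization of Hilbert space by smoothness. These theorems assume differentiability, which accurate estimation does not provide: the maximum of two equivalent Hilbert norms can be estimated with a power gain.

A first link with statistics comes from the theorem of Maurey and Pisier (1976), which transfers lower bounds from $\ell_p$ to other spaces (Proposition 2.4). That argument sees only the limiting exponents of type and cotype, and cannot identify a space. Our main proof therefore works in the given space. It uses two indistinguishable priors, as Lepski, Nemirovski and Spokoiny do. The priors differ only at high frequencies, a device familiar from deconvolution, see Fan (1991). The new step is to chain such pairs through all scales of the signal, with errors whose sum does not depend on the number of scales.

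Section 2 contains the results and Section 3 the estimators. All proofs are in Section 4.

## 2. Problem and main results

Let $B$ be a real Banach space. We observe
$$Y=\theta+\xi, \tag{2.1}$$
where $\theta\in B$ is unknown and $\xi$ is a centered Radon Gaussian vector with known law. Put
$$s(\xi)=E\|\xi\|,\qquad \sigma^2(\xi)=\sup_{\|u\|_{B^*}\le1}E\langle u,\xi\rangle^2,\qquad R^*(\xi)=\inf_T\sup_{\theta\in B}E\big|T(Y)-\|\theta\|\big|.$$
The plug-in estimator $\|Y\|$ has risk at most $s(\xi)$, while $\sigma(\xi)$ is the accuracy for linear functionals. The ratio $s^2/\sigma^2$ is the effective dimension. For example, let $Y$ be a kernel estimate with bandwidth $h$ in white noise of level $n^{-1/2}$, and let $B=L_r[0,1]$, $r<\infty$. Then $s\asymp(nh)^{-1/2}$ and the effective dimension is a power of $1/h$.

Define
$$\rho(d)=\sup\{R^*(\xi):\ s(\xi)\le1,\ \sigma(\xi)\le d^{-1/2}\},\qquad d\ge1 .$$
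The supremum runs over all noise covariances, so $\rho$ depends on the norm alone. It is nonincreasing and at most 1. By homogeneity,
$$R^*(\xi)\le S\rho(d)\quad\text{whenever } s(\xi)\le S,\ \ \sigma(\xi)\le Sd^{-1/2}. \tag{2.2}$$
Our hypothesis is
$$\int_2^\infty\rho(t)\sqrt{\log t}\,\frac{dt}{t}<\infty. \tag{2.3}$$

Let $\varepsilon_i$ be independent random signs. Recall that $B$ has type $p\in[1,2]$, respectively cotype $q\in[2,\infty)$, if for all finite families
$$E\Big\|\sum\varepsilon_ix_i\Big\|\le C\Big(\sum\|x_i\|^p\Big)^{1/p},\qquad\text{respectively}\qquad \Big(\sum\|x_i\|^q\Big)^{1/q}\le CE\Big\|\sum\varepsilon_ix_i\Big\| .$$

**Theorem 2.1.** *If $B$ satisfies (2.3), there are an even integer $r$ and a constant $C$ with the following properties.*

*(a) $B$ has cotype $r$, and no smaller cotype.*

*(b) Let $(\eta_i)$ and $(\zeta_i)$ be finite families of independent symmetric real variables with $E\eta_i^j\le E\zeta_i^j<\infty$ for all $i$ and $j=2,4,\dots,r$. Then for all $x_i\in B$,*
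$$E\Big\|\sum\eta_ix_i\Big\|^r\le C\,E\Big\|\sum\zeta_ix_i\Big\|^r. \tag{2.4}$$

*(c) $B$ has type 2.*

In $L_r$ with $r$ even, (2.4) holds with $C=1$ by expanding the power. The theorem recovers this algebraic property from a bound on the risk. In the following cases it determines the space.

**Theorem 2.2.** *Let $B$ be one of the following:*

1. *a space of cotype $q<4$;*
2. *the completion of the simple functions on $[0,1]$ in a rearrangement invariant lattice norm;*
3. *the completion of the finite sequences in a norm invariant under permutations and sign changes;*
4. *the completion of the finite matrices in a norm invariant under left and right orthogonal transformations.*

*Then the following are equivalent.*

*(i) Some equivalent norm on $B$ satisfies (2.3).*

*(ii) Some equivalent norm on $B$ has $\rho(d)=O(d^{-a})$ for some $a>0$.*

*(iii) The norm of $B$ is equivalent to a Hilbert norm in case 1. In cases 2, 3, 4 it is equivalent to the $L_r$, $\ell_r$, or Schatten $r$-norm, respectively, with $r$ even.*

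*Furthermore, any Banach space $B$ such that both $B$ and $B^*$ satisfy (2.3) is isomorphic to a Hilbert space.*

In these classes, therefore, a gain of $(\log d)^{a}$ with $a>3/2$ becomes a power gain after renorming. The next result shows that (2.3) is the exact condition for this.

**Theorem 2.3.** *Let $\psi>0$ be nonincreasing on $[2,\infty)$, with $\inf_d\psi(d^2)/\psi(d)>0$ and $\int_2^\infty\psi(t)\,dt/t=\infty$. There is an Orlicz sequence space which has cotype 2, fails type 2, and satisfies*
$$\rho(d)\le C\psi(d)/\sqrt{\log d},\qquad d\ge2 .$$

The choice $\psi(d)=1/\log d$ gives the rate $(\log d)^{-3/2}$.

We also record the simpler bound mentioned in the introduction. Let $p(B)$ be the supremum of the types of $B$, and $q(B)$ the infimum of its cotypes.

**Proposition 2.4.** *Let $\dim B=\infty$. If $q(B)=\infty$, then $\inf_d\rho(d)>0$. If $p(B)<2$ or $q(B)$ is not an even integer, then $\rho(d)\ge c/\sqrt{\log d}$ for $d\ge2$.*

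## 3. Estimation procedures

Both procedures adapt constructions of Lepski, Nemirovski and Spokoiny (1996) to an arbitrary covariance. Fix an even Schwartz function $V$ whose Fourier transform $\hat V$ equals 1 on $[-1,1]$ and vanishes outside $[-2,2]$. For a kernel $K$, write $K_b(x)=b^{-1}K(x/b)$.

### 3.1. Polynomial norms

Suppose that $P(\theta)=\|\theta\|^r$ is a homogeneous polynomial. This holds for all the model norms in Theorem 2.2(iii). With $\xi'$ an independent copy of $\xi$, set
$$\hat P(y)=E\,P(y+i\xi'),\qquad T=\max\{0,\hat P(Y)\}^{1/r}. \tag{3.1}$$

### 3.2. The Orlicz norm of Theorem 2.3

Replacing $\psi$ by $\min\{\psi,1/\log d\}$ preserves the assumptions; for the divergence, use Cauchy condensation. So we assume $\psi(d)\le1/\log d$. For $x>0$ let
$$\alpha(x)=\frac{\psi(\max\{2,1/x\})}{4\psi(2)},\qquad w(x)=w(-x)=\exp\int_x^1\alpha(u)\frac{du}{u}.$$
Then $\alpha$ is nondecreasing and at most $1/4$. Put $\varphi(x)=\int_0^xw$ and $\Phi(x)=\int_0^x\varphi$. The space $B$ consists of the sequences with $I(x)=\sum\Phi(x_i)<\infty$, normed by $\|x\|=\inf\{t:I(x/t)\le1\}$.

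Let $s(\xi)\le1$ and $\sigma(\xi)\le d^{-1/2}$ with $d$ large, and let $\lambda_i^2=E\xi_i^2$. Put $\kappa=1/50$, $\ell=\sqrt{\kappa\log d}$ and $\hat K(\omega)=\hat V(\omega)e^{\ell^2\omega^2/2}$. For $t>0$ set $b_i=\lambda_i/(t\ell)$ and
$$T_i=\Phi*K_{b_i}-(\Phi*V_{b_i})(0),\qquad \hat I_t=\sum_iT_i(Y_i/t),$$
with $T_i=\Phi$ if $\lambda_i=0$. Let $\hat t$ be the largest multiple $t$ of $d^{-\kappa}$ in $(0,2d^\kappa]$ with $\hat I_t\ge1$, or $0$ if there is none. The estimator is $\hat t$ if $\|Y\|\le d^\kappa$, and $\|Y\|$ otherwise.

## 4. Proofs

The constants $c,C>0$ may change from line to line. They never depend on the vectors, their number, or the number of scales. We use the contraction principle, the equivalence of the moments of a Gaussian norm, and the Gaussian Poincaré inequality
$$\operatorname{Var}g(\xi)\le\sigma^2(\xi)\,E\|g'(\xi)\|_{B^*}^2. \tag{4.1}$$
We also use the Hoffmann-Jørgensen inequality: a sum $S$ of independent vectors $Z_i$ satisfies $E\|S\|^r\le C_r\big((E\|S\|)^r+E\max\|Z_i\|^r\big)$. See Ledoux and Talagrand (1991) for background.

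### 4.1. Proof of the upper bound in Theorem 2.2

The law of $\xi+i\xi'$ is invariant under multiplication by complex numbers of modulus one. Hence $E\hat P(Y)=P(\theta)$.

Let $s(\xi)\le1$ and $\sigma=\sigma(\xi)\le d^{-1/2}$. Then $\|\hat P'(y)\|\le C(1+\|y\|)^{r-1}$, and (4.1) gives
$$E|\hat P(Y)-P(\theta)|\le C\sigma(1+\|\theta\|)^{r-1}.$$
If $\|\theta\|\le1$, use $|T-\|\theta\||\le|\hat P-P|^{1/r}$. Otherwise use $|T-\|\theta\||\le|\hat P-P|/\|\theta\|^{r-1}$. We get $\rho(d)\le Cd^{-1/(2r)}$. Thus (iii) implies (ii), and (ii) clearly implies (i).

### 4.2. Proof of Theorem 2.3

For $a\ge1$ and $x>0$, the definition of $w$ gives
$$a^{1-\alpha(ax)}\varphi(x)\le\varphi(ax)\le a\varphi(x),\qquad a^{7/4}\Phi(x)\le\Phi(ax)\le a^2\Phi(x). \tag{4.2}$$
The function $\varphi$ is concave on $[0,\infty)$, so $x\varphi(x)\le2\Phi(x)$. Since $y\varphi(x)\le x\varphi(x)+y\varphi(y)$ for $x,y\ge0$, it follows that
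$$\sum\varphi(|x_i|)|v_i|\le2(I(x)+1)\|v\|. \tag{4.3}$$

The function $\Phi(\sqrt x)$ is concave, so $\|(\sum x_k^2)^{1/2}\|^2\ge\sum\|x_k\|^2$ for $x_k\in B$. Khintchine's inequality now gives cotype 2. The divergence assumption means that $w(0+)=\infty$. Hence the norm $1/\Phi^{-1}(1/n)$ of a signed sum of $n$ basis vectors is not $O(\sqrt n)$, and type 2 fails.

The assumption on $\psi(d^2)/\psi(d)$ gives $\psi(d')\le C(\log d/\log d')^A\psi(d)$ for $2\le d'\le d$ and some $A$. Therefore
$$\alpha(v)\le C(v/y)\alpha(y)\quad\text{for } v\ge y. \tag{4.4}$$
Also, $r_d=\psi(d)/\sqrt{\log d}$ decreases more slowly than any negative power of $d$.

**Lemma 4.1.** *For all $b>0$, $\ \sup_x|\varphi*V_b(x)-\varphi(x)|\le C\alpha(b)\varphi(b)$.*

*Proof.* For $x\ge0$ and $y>0$ let
$$\Delta=\varphi(x+y)+\varphi(x-y)-2\varphi(x)=\int_x^{x+y}w-\int_{x-y}^xw .$$
Note that $v|w'(v)|=\alpha(v)w(v)$. If $x\le2y$, then
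$$|\Delta|\le2\int_0^{3y}(w(v)-w(3y))\,dv=2\int_0^{3y}\alpha w\le2\alpha(3y)\varphi(3y).$$
If $x>2y$, then $|\Delta|\le y^2\sup_{v\ge y}|w'(v)|\le C\alpha(y)\,yw(y)$ by (4.4). In both cases $|\Delta|\le C\alpha(y)\varphi(y)$. Integrate against the even kernel $V_b$, using (4.2) and (4.4). ∎

Put $\tau=\|\theta\|$. Suppose first that $\tau\le2d^\kappa$, and let $t$ be a point of the grid.

*Bias.* We have $\lambda_i\le Cd^{-1/2}$, and $\|(\lambda_i)\|\le2$ by Jensen's inequality. Thus $\alpha(b_i)\le C\psi(d)$ and $\alpha(\lambda_i)\le C/\log d$. By (4.2), $\varphi(b_i)\le C\varphi(\lambda_i)/(t\ell)$.

The convolution of $K_{b_i}$ with the law of $\xi_i/t$ is $V_{b_i}$. So the bias of the $i$-th term, as a function of $\theta_i/t$, vanishes at 0 and has derivative $\varphi*V_{b_i}-\varphi$. Lemma 4.1 and (4.3) give
$$|E\hat I_t-I(\theta/t)|\le\frac{C\psi(d)}{t^2\ell}\sum|\theta_i|\varphi(\lambda_i)\le C_1r_d\,\frac{\tau}{t^2}. \tag{4.5}$$

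*Variance.* Bounding three derivatives of $\hat K$ gives $\int|K(y)|(1+|y|)^2dy\le C\ell^6e^{2\ell^2}\le Cd^{3\kappa}$. Hence
$$|T_i(x)|\le Cd^{3\kappa}(\Phi(x)+\Phi(b_i)),\qquad |T_i'(x)|\le Cd^{3\kappa}(\varphi(|x|)+\varphi(b_i)).$$
So the series $\hat I_t$ converges. By (4.3), its derivative in $Y$ has norm at most $Cd^{4\kappa}(I(Y/t)+I(b)+1)$. By (4.1) and (4.2), $\operatorname{Var}\hat I_t\le Cd^{16\kappa-1}$.

*Risk of $\hat t$.* The grid has at most $2d^{2\kappa}$ points, and $r_d/t\ge d^{-2\kappa}$ on it. Outside an event of probability $Cd^{22\kappa-1}$, we thus have $|\hat I_t-E\hat I_t|<r_d/t$ at every grid point.

By convexity, $I(\theta/t)\le\tau/t$ for $t\ge\tau$, and $I(\theta/t)\ge\tau/t$ for $t\le\tau$. Put $C_2=2C_1+1$. On the good event, (4.5) gives $\hat I_t<1$ for all $t\ge\tau+C_2r_d$. If $\tau\ge4C_2r_d$, it also gives $\hat I_t\ge1$ at a grid point of $[\tau-2C_2r_d,\tau-C_2r_d]$. Hence
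$$E|\hat t-\tau|\le4C_2r_d+Cd^{23\kappa-1}\le Cr_d .$$

*Risk of $\|Y\|$.* Suppose now that $\tau\ge d^\kappa/2$. We have $\Phi(x+y)\le\Phi(x)+\varphi(x)y+2\Phi(y)$ and $\|Y/\tau\|\le\max\{1,I(Y/\tau)\}$. Therefore
$$(\|Y\|-\tau)_+\le\Big|\sum\varphi(\theta_i/\tau)\xi_i\Big|+2\tau I(\xi/\tau).$$
By (4.3) and (4.2), the expectation is at most $4d^{-1/2}+C\tau^{-3/4}$. Since $E\|Y\|\ge\tau$, we get $E|\|Y\|-\tau|\le Cr_d$.

Both estimators are accurate when $d^\kappa/2\le\tau\le2d^\kappa$. Outside this range the wrong one is selected only if $\|\xi\|\ge d^\kappa/2$. The loss is then at most $C\|\xi\|$, which adds at most $Cd^{-\kappa}$ to the risk. ∎

### 4.3. Two priors. Proof of Proposition 2.4

For an even integer $r\ge2$, put
$$J=\{2,4,\dots,r+2\}\cup\{r+3\},\qquad L=|J|,\qquad \Gamma(z)=\prod_{j\in J}(1-2^jz)=\sum_{l=0}^L\gamma_lz^l,$$
and let $\beta=\sum|\gamma_l|$. Let $U$ have density proportional to $(\sin x/x)^{r+4}$. Then $P(|U|>u)\le Cu^{-r-3}$.

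Write $\gamma_l^\pm$ for the positive and negative parts of $\gamma_l$. Let $\eta^\pm$ be distributed as $2^{-l}U$ with probability $\gamma_l^\pm/\beta$, for $l=0,\dots,L$, and equal to 0 with the remaining probability.

**Lemma 4.2.** *Let $\lambda\ge1$, and let $Z\sim N(0,\lambda^2/2)$ be independent of $\eta^\pm$. The laws of $\eta^++Z$ and $\eta^-+Z$ are within $Ce^{-\lambda^2/8}$ in total variation.*

*Proof.* The characteristic function of $U$ is proportional to the $(r+4)$-fold convolution of $1_{[-1,1]}$. This is an even spline of degree $r+3$ and class $C^{r+2}$, with knots at even integers. On $[-2,2]$ it therefore has the form $1+\sum_{j\in J}a_j|\omega|^j$. On that interval the characteristic functions of $\eta^\pm$ differ by
$$\beta^{-1}\sum_{j\in J}a_j|\omega|^j\,\Gamma(2^{-j})=0 .$$
So the difference $\mu$ of their laws satisfies $\mu*V=0$.

Let $f$ be the density of $Z$ and $g=f-f*V$. Then
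$$\|\mu*f\|_1=\|\mu*g\|_1\le2\|g\|_1\le C(\|\hat g\|_2+\|\hat g'\|_2).$$
The function $\hat g=(1-\hat V)e^{-\lambda^2\omega^2/4}$ vanishes on $[-1,1]$, and the bound follows. ∎

The theorem of Maurey and Pisier (1976) states the following. Let $\dim B=\infty$ and $p\in\{p(B),q(B)\}$. Then for every $N$ there are $x_1,\dots,x_N\in B$ with
$$\|a\|_p\le\Big\|\sum a_ix_i\Big\|\le(1+1/N)\|a\|_p,\qquad a\in\mathbb R^N .$$
From now on $g_i$ denote independent standard normal variables.

Let $p=\infty$ and $\xi=\sum g_ix_i$. Then $s(\xi)\le C\sqrt{\log N}$ and $\sigma(\xi)\le2$. Compare $\theta=0$ with $\theta=\sqrt{\log N}\,x_i$, where $i$ is uniform. The $\chi^2$-divergence is $(N-1)/N$, so $R^*(\xi)\ge c\sqrt{\log N}$. By (2.2), $\rho(c\log N)\ge c$.

Let $p<\infty$ be not even, and take $r>p$. Then
$$E|\eta^+|^p-E|\eta^-|^p=\beta^{-1}E|U|^p\,\Gamma(2^{-p})\ne0 .$$
Thus for independent copies $\eta_i^\pm$, the variables $N^{-1/p}\|\sum\eta_i^\pm x_i\|$ converge in probability to different constants. Take $\xi=\lambda\sum g_ix_i$ with $\lambda^2=16\log N$. By Lemma 4.2 the two laws of $Y$ are within $C/N$, so $R^*(\xi)\ge cN^{1/p}$ for large $N$. Also $s(\xi)\le C\lambda N^{1/p}$ and $\sigma(\xi)\le2\lambda N^{(1/p-1/2)_+}$. By (2.2), $\rho(N^{\min\{1,2/p\}})\ge c/\lambda$. Monotonicity of $\rho$ completes the proof. ∎

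### 4.4. Proof of Theorem 2.1

Condition (2.3) implies $\rho(d)\to0$. By Proposition 2.4, $B$ has some cotype $q<\infty$; this is trivial in finite dimension. Choose such a $q$ with the least value of $\lfloor q/2\rfloor$, and let $r=2\lfloor q/2\rfloor$. Then $r\le q<r+2$, and $B$ has no cotype below $r$. We use $J,L,\Gamma,U,\eta^\pm$ with this $r$.

**Lemma 4.3.** *Let $Z_i$ be independent symmetric integrable vectors. Let $\delta_i$ be independent Bernoulli variables with mean $a\in(0,1]$, independent of the $Z_i$. Then $E\|\sum\delta_iZ_i\|\le Ca^{1/q}E\|\sum Z_i\|$.*

*Proof.* Assign the indices at random to $N=\lfloor1/a\rfloor$ groups, with sums $S_1,\dots,S_N$. The joint law of these sums is invariant under sign changes. Cotype and Jensen's inequality give
$$E\Big\|\sum Z_i\Big\|\ge cE\Big(\sum\|S_l\|^q\Big)^{1/q}\ge cN^{1/q}E\|S_1\| .$$
Since $a\le1/N$, contraction gives $E\|\sum\delta_iZ_i\|\le E\|S_1\|$. ∎

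Writing $|g_i|=\int_0^\infty1\{|g_i|>u\}\,du$, we deduce the standard bound
$$E\Big\|\sum g_ix_i\Big\|\le CE\Big\|\sum\varepsilon_ix_i\Big\|. \tag{4.6}$$

Fix finitely many unit vectors $e_i$. An *array* is a finitely supported family $p=(p_i(k))$, $k\in\mathbb Z$, of nonnegative numbers. We call $k$ the level. Let $N_{ik}$ be Poisson with mean $p_i(k)$, let $U_{ikl}$ be copies of $U$, all independent, and put
$$S(p)=\sum_{i,k}\sum_{l\le N_{ik}}2^{-k}U_{ikl}\,e_i,\qquad F(p)=E\|S(p)\| .$$
We identify a sequence $\mu$ with $\sum\mu(k)z^k$. Its *moments* are $\langle\mu\rangle_j=\sum_k\mu(k)2^{-jk}$, $j\in J$.

Symmetry and Lemma 4.3 give, for $a\le1$,
$$F(p)\le F(p+p')\le F(p)+F(p'),\qquad F(zp)=\tfrac12F(p),\qquad F(ap)\le Ca^{1/q}F(p). \tag{4.7}$$
If $p$ lies on a single level $k$ and has total mass $\Lambda$, then cotype gives
$$c\,2^{-k}\min\{\Lambda,\Lambda^{1/q}\}\le F(p)\le C\,2^{-k}\Lambda. \tag{4.8}$$

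**Lemma 4.4.** *Let $\eta_i$ be independent and symmetric, with nonzero absolute values bounded away from $0$ and $\infty$. Define their array by $p_i(k)=P(2^{-k-1}<|\eta_i|\le2^{-k})$. Then*
$$E|\eta_i|^j\le\langle p_i\rangle_j\le2^jE|\eta_i|^j,\qquad cE\Big\|\sum\eta_ie_i\Big\|\le F(p)\le CE\Big\|\sum\eta_ie_i\Big\| .$$

*Proof.* The first assertion is clear. Let $\tilde\eta_{il}$ be copies of $|\eta_i|$ with nonzero values rounded up to a power of two, and let $N_i$ be Poisson with mean 1. Then $S(p)$ has the law of
$$\sum_{l\ge1}\sum_i1\{N_i\ge l\}\,|U_{il}|\,\varepsilon_{il}\tilde\eta_{il}e_i .$$
For the lower bound, keep only $l=1$ and use Jensen's inequality and contraction. For the upper bound, write $|U_{il}|=\int_0^\infty1\{|U_{il}|>u\}\,du$ and apply Lemma 4.3. The resulting factor $\sum_l\int_0^\infty\big(P(N_1\ge l)P(|U|>u)\big)^{1/q}du$ is finite because $q<r+3$. ∎

The main step is the following comparison.

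**Proposition 4.5.** *Let $p,p'$ be arrays supported on levels $k\ge k_0$, with $\langle p_i'\rangle_j\le\langle p_i\rangle_j$ for all $i$ and all $j\in J$. Then*
$$F(p')\le C\big(F(p)+2^{-k_0}\big).$$

We first deduce the theorem from it.

*Part (a).* Let $a_i>0$ and $E\|\sum\varepsilon_ia_ie_i\|=1$, so that $a_i\le1$. We must bound $v=\sum a_i^r$, and may assume $v\ge1$. Choose $k_0\le0$ with $v^{1/(r+2)}\le2^{-k_0}<2v^{1/(r+2)}$.

Let $p_i'$ have mass $a_i^r$ on level 0, so that all its moments equal $a_i^r$. Let $p$ be the array of the variables $\varepsilon_ia_i$, with an extra mass $a_i^r/v$ on level $k_0$. The first part of $p_i$ has moments at least $a_i^r$ for $j\le r$, and the extra mass has such moments for $j\ge r+2$. Proposition 4.5, Lemma 4.4 and (4.8) give
$$cv^{1/q}\le F(p')\le C\big(1+v^{1/(r+2)}\big).$$
Since $q<r+2$, we get $v\le C$.

*Part (b).* We may assume that $x_i=e_i$ are unit vectors, that $E\|\sum\zeta_ie_i\|^r=1$, and that all $v_i=E\zeta_i^r$ are positive. By (a), $\sum v_i\le C$.

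Take $\delta\in(0,1)$ with $\delta^2\le\min v_i$. Let $p'$ be the array of $\eta_i1\{\delta<|\eta_i|\le1\}$. Let $p$ be the array of $\zeta_i1\{\delta<|\zeta_i|\le1\}$, with an extra mass $v_i$ on level 0. Then
$$\langle p_i'\rangle_j\le2^rE\zeta_i^j\le2^{r+1}\langle p_i\rangle_j\quad(j\le r),\qquad \langle p_i'\rangle_j\le\langle p_i'\rangle_r\le2^rv_i\le2^r\langle p_i\rangle_j\quad(j>r).$$
Contraction, Lemma 4.4 and (4.8) give $F(2^{r+1}p)\le C$. By Proposition 4.5, $F(p')\le C$. Applying Lemma 4.4 and letting $\delta\to0$, we obtain $E\|\sum\eta_i1\{|\eta_i|\le1\}e_i\|\le C$.

The terms with $|\eta_i|>1$ contribute at most $\sum E\eta_i^r\le C$. Thus $E\|\sum\eta_ie_i\|\le C$, and the Hoffmann-Jørgensen inequality gives (2.4).

*Part (c).* Let $\sum a_i^2=1$. Apply (b) to $\eta_i=\varepsilon_ia_i$ and $\zeta_i=\varepsilon_i\delta_i$, where the $\delta_i$ are independent Bernoulli variables with means $a_i^2$. This gives $E\|\sum\varepsilon_ia_ie_i\|^r\le CE(\sum\delta_i)^r\le C$. ∎

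### 4.5. Proof of Proposition 4.5

The estimator enters through the next lemma. Independent noise on the coefficients may have a large weak variance. We therefore reduce the noise in a few directions, in such a way that it still masks most individual coefficients.

**Lemma 4.6.** *Let $x\in B$, let $y_1,\dots,y_n$ be unit vectors, and put $G=E\|\sum g_iy_i\|$. Let $\eta,\eta'\in\mathbb R^n$ each have independent coordinates, every coordinate being distributed as $\eta^+$ or $\eta^-$. Then for all $\lambda,D\ge1$,*
$$\Big|E\big\|x+\textstyle\sum\eta_iy_i\big\|-E\big\|x+\sum\eta_i'y_i\big\|\Big|\le C\big(\lambda\rho(D^2)G+D^{q+2}+n^2e^{-\lambda^2/16}\big).$$

*Proof.* Define $A:\ell_2^n\to B$ by $Aa=\sum a_iy_i$. Then $\|A\|\le CG$. Put $\nu=\lceil D^q\rceil$. Choose orthonormal $v_1,\dots,v_\nu$ successively, each maximizing $\|Av\|$, and let $P$ be the projection onto their span. Cotype gives
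$$\|A(I-P)\|\le\|Av_\nu\|\le\nu^{-1/q}\Big(\sum\|Av_l\|^q\Big)^{1/q}\le CG/D .$$
If $n<\nu$, take $P=I$, and the same bound holds.

Let $Z\sim N(0,\Sigma)$ with $\Sigma=\lambda^2(I-P+D^{-2}P)$, and let $\xi=AZ$. Then $s(\xi)\le\lambda G$ and $\sigma(\xi)\le C\lambda G/D$. By (2.2),
$$R^*(\xi)\le C\lambda G\rho(D^2).$$

Call $i$ good if $P_{ii}\le D^{-2}$. At most $D^2\nu\le2D^{q+2}$ indices are not good. Changing their laws changes the expected norm by at most $CD^{q+2}$. So we may assume that the laws of $\eta_i$ and $\eta_i'$ differ only for good $i$.

For good $i$ we have $(\Sigma^{-1})_{ii}\le2/\lambda^2$. Therefore $\Sigma$ remains positive semidefinite when $\lambda^2/2$ is subtracted from its $i$-th diagonal entry. In other words, $Z$ contains an independent $N(0,\lambda^2/2)$ summand in coordinate $i$. Replacing one coordinate at a time and using Lemma 4.2, we find that $\eta+Z$ and $\eta'+Z$ are within $\delta=Cne^{-\lambda^2/8}$ in total variation.

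Couple the experiments with signals $\theta=x+A\eta$ and $\theta'=x+A\eta'$ so that the observations differ with probability at most $\delta$. Where they agree, $|\|\theta\|-\|\theta'\||$ is at most the sum of the two errors of any estimator. Elsewhere it is at most $\sum(|\eta_i|+|\eta_i'|)$. By the Cauchy–Schwarz inequality,
$$E\big|\|\theta\|-\|\theta'\|\big|\le2R^*(\xi)+Cn\sqrt\delta .$$
This proves the lemma. ∎

A *move at level $k$* with real amounts $u=(u_i)$ replaces an array $p$ by $p_i'=p_i+u_iz^k\Gamma$. It is allowed only if $p'$ is again nonnegative. Moves preserve all moments.

**Lemma 4.7.** *There are numbers $\omega_k$ with $\sum_{k\ge1}\omega_k<\infty$ such that a move at level $k\ge1$ with $F_0:=F(|u|z^k)\le1$ changes $F$ by at most $\omega_k\sqrt{F_0}$.*

*Proof.* Put $b=2^{-k}$ and $p^0=\min(p,p')$. For each $i$ take an independent Poisson number of copies of $e_i$, with mean $\beta|u_i|$. List all these copies as $y_1,\dots,y_n$, and let $\Lambda=En$. By the marking property of Poisson variables, $S(p)$ and $S(p')$ have the laws of
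$$S(p^0)+b\sum\eta_ly_l\qquad\text{and}\qquad S(p^0)+b\sum\eta_l'y_l .$$
Here $\eta_l,\eta_l'$ are distributed as $\eta^-,\eta^+$ if the corresponding $u_i$ is positive, and as $\eta^+,\eta^-$ otherwise.

Apply Lemma 4.6 conditionally on $S(p^0)$ and the $y_l$, with $D=2^{k/(4q+8)}$ and $\lambda^2=32qk$. This gives
$$|F(p)-F(p')|\le Cb\big(\sqrt k\,\rho(D^2)\,EG+b^{-1/4}P(n\ge1)+b^{2q}En^2\big).$$
By (4.6) and (4.7), $bEG\le CF_0$. By (4.8), $\Lambda\le Cb^{-q}$, so $b^{2q}En^2\le C\min\{\Lambda,1\}$. Also $P(n\ge1)\le\min\{\Lambda,1\}$. Finally, (4.8) gives
$$b\min\{\Lambda,1\}\le C\min\{b,F_0\}\le C\sqrt{bF_0}.$$
So we may take
$$\omega_k=C\big(\sqrt k\,\rho(2^{k/(2q+4)})+2^{-k/4}\big).$$
This sequence is summable by (2.3) and the monotonicity of $\rho$. ∎

Two arrays with equal moments differ by a sum of moves, but the intermediate arrays may have negative entries. A reserve of mass on all levels at once would have too large a norm. We construct instead a reserve which travels from level to level.

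Let $\mathcal K=\{k_0,\dots,K\}$ with $K\ge k_0+L$, and let $M_j>0$ for $j\in J$. Put
$$m(k)=\min_{j\in J}M_j2^{jk},\qquad h(k)=2^{-|k|/2},\qquad H_t(k)=m(k)h(k-t)\quad(k,t\in\mathcal K).$$
Note that $4\le m(k+1)/m(k)\le2^{r+3}$. In the next lemma all sequences are supported on $\mathcal K$, and the constants depend only on $r$.

**Lemma 4.8.** *(a) A real sequence $\mu$ with zero moments equals $\Gamma Q$, where $Q$ is supported on $[k_0,K-L]$. If $\langle|\mu|\rangle_j\le2M_j$ for all $j$, then $|Q|\le Cm$. If $|\mu|\le H_t$, then $|Q|\le CH_t$.*

*(b) There are sequences $\Pi_t\ge H_t$, $t\in\mathcal K$, whose moments do not depend on $t$, such that $\langle\Pi_t\rangle_j\le CM_j$ and $|\Pi_{t+1}-\Pi_t|\le CH_t$.*

*Proof.* (a) The Laurent polynomial $\mu$ vanishes at the roots of $\Gamma$, so it is divisible by $\Gamma$. Expand $1/\Gamma$ in partial fractions. Then $Q(k)$ is a fixed linear combination of the numbers
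$$B_j(k)=\sum_{l\le k}\mu(l)2^{j(k-l)}=-\sum_{l>k}\mu(l)2^{j(k-l)},\qquad j\in J .$$

For the first bound, let $j'$ attain the minimum in $m(k)$. Use the first expression for $B_j(k)$ if $j\le j'$, and the second if $j>j'$. In both cases $|B_j(k)|\le2^{j'k}\langle|\mu|\rangle_{j'}\le2m(k)$.

For the second bound, put $f(l)=m(l)h(l-t)2^{-jl}$. The ratios $f(l+1)/f(l)$ are nonincreasing. With at most $L-1$ exceptions they have the form $2^{j'-j\pm1/2}$, and so lie outside $(2^{-1/2},2^{1/2})$. If $f(k+1)\le f(k)$, it follows that $\sum_{l>k}f(l)\le Cf(k)$. Otherwise $\sum_{l\le k}f(l)\le Cf(k)$. In both cases $|B_j(k)|\le CH_t(k)$.

(b) Split $\mathcal K$ into at most $L$ intervals, on each of which a single index attains the minimum in $m$. Let $\mathcal E$ be the set of their endpoints. Put $f_j(k)=m(k)2^{-jk}$ on $\mathcal K$, and $f_j=0$ elsewhere. On each interval, $f_j$ is either constant or geometric with ratio outside $(1/2,2)$. Hence for all $k$,
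$$|f_j(k+1)-f_j(k)|\le C\sum_{y\in\mathcal E}f_j(y)2^{-|k-y|}.$$
Since $\sum_k2^{-|k-y|}h(k-t)\le Ch(y-t)$, we can write
$$\langle H_{t+1}-H_t\rangle_j=\sum_k\big(f_j(k+1)-f_j(k)\big)h(k-t)=\sum_{y\in\mathcal E}a_{jy}(t)f_j(y),$$
with $|a_{jy}(t)|\le Ch(y-t)$.

For $y\in\mathcal E$, choose a set $W_y$ of $L$ consecutive points of $\mathcal K$ containing $y$. By Vandermonde interpolation there is a sequence $\chi_{jy}$ on $W_y$ whose $j$-th moment is $f_j(y)$ and whose other moments vanish. It satisfies $|\chi_{jy}|\le Cm$. With $W=\bigcup W_y$, set
$$\Pi_t=H_t-\sum_{k_0\le v<t}\ \sum_{j,y}a_{jy}(v)\chi_{jy}+C_0\,m1_W .$$
The moments of $\Pi_t$ do not depend on $t$, and $|\Pi_{t+1}-\Pi_t|\le CH_t$. As $h$ is summable, a large $C_0$ gives $H_t\le\Pi_t\le H_t+2C_0m1_W$. The bound on the moments follows from $f_j\le M_j$ and $|W|\le2L^2$. ∎

Given numbers $M_{ij}>0$, let $\mathcal C$ be the class of arrays supported on $\mathcal K$ with $\langle p_i\rangle_j\le M_{ij}$ for all $i,j$.

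**Lemma 4.9.** *For every $\epsilon>0$ there is $k_*\ge1$, independent of the $e_i$, the $M_{ij}$ and $K$, with the following property. Let $k_0\ge k_*$ and $\sup_{\mathcal C}F\le1$. If $p,p'\in\mathcal C$ have equal moments for every $i$, then $|F(p)-F(p')|\le\epsilon$.*

*Proof.* Apply Lemma 4.8 for each $i$, and suppress the index $i$. We obtain
$$p'-p=\Gamma Q,\quad |Q|\le Cm,\qquad\qquad \Pi_{t+1}-\Pi_t=\Gamma Q_t,\quad |Q_t|\le CH_t .$$
The array $m(k)z^k$ belongs to $\mathcal C$. By (4.7) and Lemma 4.7, a move at level $k$ with $|u|\le\delta m(k)$, $\delta\le1$, therefore changes $F$ by at most
$$C\omega_k\delta^{1/(2q)}. \tag{4.9}$$

A fixed multiple of $\Pi_{k_0}$ belongs to $\mathcal C$. So by (4.7) we can choose $a=a(\epsilon)\in(0,1)$ with $F(a\Pi_{k_0})\le\epsilon/3$. Let $N$ be a large integer, and put $p^{(v)}=p+(v/N)(p'-p)$. For $v=0,\dots,N-1$ we pass from $p^{(v)}+a\Pi_{k_0}$ to $p^{(v+1)}+a\Pi_{k_0}$. To do so, perform the following two operations for $t=k_0,\dots,K-L$ in turn.

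1. Make the move at level $t$ with amounts $Q(t)/N$.
2. Change the reserve $a\Pi_t$ into $a\Pi_{t+1}$ in $N$ equal portions. Each portion consists of the moves with amounts $aQ_t(k)/N$ at the levels $k=k_0,\dots,K-L$.

Finally, return the reserve to $a\Pi_{k_0}$ by reversing all operations of the second kind.

We check that every intermediate array is nonnegative. After operation 1 at time $t$, the array without the reserve is
$$p^{(v)}+N^{-1}\Gamma\sum_{k\le t}Q(k)z^k .$$
It equals $p^{(v+1)}$ on levels $k\le t$ and $p^{(v)}$ on levels $k>t+L$. In between it is at least $-Cm/N$. So it is at least $-CH_t/N$ everywhere, and it is nonnegative during the return of the reserve.

Convex combinations of $\Pi_t$ and $\Pi_{t+1}$ are at least $H_t/2$. Within one portion, the reserve differs from $a$ times such a combination by at most $CaH_t/N$. The whole array is thus at least $(a/2-C/N)H_t$. We fix $N=N(\epsilon)$ so large that this is nonnegative, and that the amounts in operations 1 and 2 are bounded by $m(t)$ and $m(k)h(k-t)$, respectively.

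By (4.9), the total change of $F$ is at most
$$CN\sum_{t\ge k_0}\omega_t+CN^2\sum_{k\ge k_0}\omega_k\sum_th(k-t)^{1/(2q)}\le CN^2\sum_{k\ge k_*}\omega_k .$$
This is less than $\epsilon/3$ for large $k_*$. Adding and removing the reserve costs at most $2\epsilon/3$. ∎

We can now prove Proposition 4.5. Discard the indices with $p_i=0$. Put $M_{ij}=\langle p_i\rangle_j$, and choose $K$ so that $p$ and $p'$ are supported on $[k_0,K-L]$. It suffices to bound $F^*=\sup_{\mathcal C}F$, which is finite.

A shift of all levels multiplies $F$ and $2^{-k_0}$ by the same power of two. So we may assume $1/2<F^*\le1$.

Take any $\tilde p\in\mathcal C$, and put $A(z)=(1+z+\dots+z^{L-1})/L$. Let $A_i$ be the polynomial of degree less than $L$ with
$$A_i(2^{-j})=A(2^{-j})-\delta\,\langle\tilde p_i\rangle_j/M_{ij},\qquad j\in J .$$
The ratios $\langle\tilde p_i\rangle_j/M_{ij}$ lie in $[0,1]$. Hence we can choose $\delta$, the reciprocal of an integer depending only on $r$, so that all coefficients of every $A_i$ are nonnegative. The arrays $(\delta\tilde p_i+A_ip_i)$ and $(Ap_i)$ then have equal moments and belong to $\mathcal C$.

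Let $k_*$ correspond to $\epsilon=\delta/4$ in Lemma 4.9. If $k_0<k_*$, then $F^*\le2^{k_*}2^{-k_0}$, and we are done. Otherwise that lemma and (4.7) give
$$\delta F(\tilde p)\le F(\delta\tilde p)\le F(Ap)+\delta/4\le2F(p)+\delta F^*/2 .$$
Taking the supremum over $\tilde p$ yields $F^*\le4F(p)/\delta$. ∎

### 4.6. Proof of the lower bound in Theorem 2.2

Assume (i). Type, cotype and (2.4) are preserved by renorming and pass to subspaces. So the original norm has type 2 and cotype $r$, and satisfies (2.4).

*Case 1 and the assertion on $B^*$.* If $B$ has cotype $q<4$, then $r=2$. If $B^*$ satisfies (2.3), then $B^*$ has type 2, and hence $B$ has cotype 2. In both situations $B$ has type 2 and cotype 2. By the theorem of Kwapień (1972), such a space is isomorphic to a Hilbert space.

*Cases 2 and 3.* We first show that for simple functions, and for finite sequences,
$$\|x\|_j\le\|y\|_j\ \ (j=2,4,\dots,r)\quad\Longrightarrow\quad\|x\|\le C\|y\|. \tag{4.10}$$

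For functions, apply (2.4) to the indicators of $N$ equal subintervals. Take the $\eta_i$ and $\zeta_i$ with the symmetrized distributions of $x$ and $y$. Finite cotype implies $\|1_A\|\to0$ as $|A|\to0$. By the law of large numbers, the two norms in (2.4) therefore tend boundedly to $\|x\|$ and $\|y\|$.

For sequences, apply (2.4) to $N$ basis vectors. Let $\eta_i$ equal $\pm x_l$ with probability $1/N$ for each $l$, and 0 otherwise, and define $\zeta_i$ likewise from $y$. As $N\to\infty$ we get $E\|x^\circ\|^r\le CE\|y^\circ\|^r$. Here $x^\circ$ repeats $x_l$ exactly $N_l$ times, the $N_l$ being independent Poisson variables with mean 1.

Jensen's inequality gives $E\|x^\circ\|\ge(1-e^{-1})\|x\|$. Also $\|y^\circ\|\le\sum_{n\ge1}\|(y_l1\{N_l\ge n\})_l\|$. The $n$-th term is at most $\|y\|$, and by Lemma 4.3 its mean is at most $CP(N_1\ge n)^{1/q}\|y\|$. The $L_r$-norms of these terms are thus summable, and $E\|y^\circ\|^r\le C\|y\|^r$. This proves (4.10).

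In case 2, taking $y$ constant in (4.10) gives $\|x\|\le C\|x\|_r$. Let $k$ be the least even integer with $\|x\|\le C\|x\|_k$ for all simple $x$. Suppose that the reverse inequality fails. Then for any simple $x$ there is a simple $y$ with $\|y\|\le1$ and $\|y\|_k\ge\|x\|_\infty$.

If $k=2$, (4.10) would give $\|x\|\le C$ for all $x$, which is absurd. If $k\ge4$ and $\|x\|_{k-2}\le1$, then $1+|y|$ dominates $x$ in every even $L_j$-norm. So $\|x\|\le C$, contrary to the minimality of $k$. Thus the norm is equivalent to $\|\cdot\|_k$.

In case 3, cotype $r$ gives $\|x\|_r\le C\|x\|$. Let $k$ be the least even integer with $\|x\|_k\le C\|x\|$ for all $x$. If $k=2$, type 2 gives the reverse inequality.

Let $k\ge4$ and $\|x\|_k=1$. By minimality there is $y$ with $\|y\|\le1$ and $\|y\|_{k-2}\ge\|x\|_2$. The sequence $(1,y)$ dominates $x$ in every even $\ell_j$-norm, so (4.10) gives $\|x\|\le C$. Again the norm is equivalent to $\|\cdot\|_k$.

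*Case 4.* Apply case 3 to the diagonal matrices, and use the singular value decomposition. ∎
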